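# Diversity of Distinct Answers to Acyclic Conjunctive Queries: ETH-Tight Bounds for the Sum of Hamming Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $k$ answers to an acyclic conjunctive query that maximize the sum of their pairwise Hamming distances, with $k$ given in unary. Over a fixed database, Merkl, Pichler, and Skritek solve this problem in polynomial time if answers may be repeated. For distinct answers, their algorithm needs a factor $2^{O(k^2)}$. We reduce this factor to $2^{O(\sqrt k)}$ and show that $2^{o(\sqrt k)}$ is impossible under the Exponential Time Hypothesis (ETH). The lower bound and NP-completeness hold over one fixed relation with three tuples, whereas relations with at most two tuples give a tractable problem. For quantifier-free queries and relations with at most $r$ tuples, our factor is $2^{O(\sqrt{rk})}$. Under ETH, this exponent is optimal up to a constant factor for $r=\Theta(k^\alpha)$ and every rational $\alpha\in[0,1]$.

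## 1. Introduction

A query may have far more answers than anyone can inspect. One remedy is to show a few answers that differ from each other as much as possible. Such a selection is naturally expected to contain no answer twice. Yet several exact algorithms for diverse solutions permit repetitions, for instance those for shortest paths, matroid bases, and bipartite matchings in [HKK+22]. For distinct solutions, a general approximation framework is given in [HKK+23].

Merkl, Pichler, and Skritek [MPS25] analyzed the exact complexity of diversity for conjunctive queries under the Hamming distance. Later work obtained tractability by moving to ultrametrics [AMPR24]. We stay with the Hamming distance and consider acyclic conjunctive queries (ACQs). Writing $\delta_{\sf sum}$ for the sum of all pairwise distances, we get the following problem.

> **Diverse$_{\sf sum}$-ACQ**
>
> Input: A database $I$, an ACQ $Q$, an integer $k\ge1$ in unary, and an integer $d$.
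>
> Question: Does $Q$ have $k$ pairwise distinct answers over $I$ whose diversity $\delta_{\sf sum}$ is at least $d$?

Throughout, $r$ is the largest number of tuples in a relation of $I$, and $O^*$ hides a polynomial in the input size. The best bound we know of is $O^*(r^{2k}\,2^{k(k-1)})$ [MPS25, Theorem 3.9]. If duplicates are allowed, the problem is in P in query complexity, that is, for every fixed database [MPS25, Theorem 3.10]. The authors single this out as their only result that depends on the treatment of duplicates. Their hardness proofs for ACQs use growing databases, and they ask whether diversity for ACQs is NP-hard in query complexity.

We show that the gap caused by duplicates is real, and we determine its size under ETH.

**Summary of results.**

- Over every fixed database, Diverse$_{\sf sum}$-ACQ can be solved in time $O^*(2^{O(\sqrt k)})$. For quantifier-free queries over arbitrary databases, the time is $O^*(2^{O(\sqrt{rk})})$ (Theorem 3.2).
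- Over the single relation $\{(0,0,0),(1,0,1),(1,1,0)\}$, the problem is NP-complete. This answers the above question for $\delta_{\sf sum}$. Under ETH, time $O^*(2^{o(\sqrt k)})$ is impossible over this relation (Theorem 3.7). For $r\le2$, the problem is in P (Theorem 3.12).
- Under ETH, the exponent $\sqrt{rk}$ is optimal up to a constant factor for $r=\Theta(k^\alpha)$ and every rational $\alpha\in[0,1]$ (Theorem 3.8).
- With duplicates, the known polynomial bound has degree $O(r)$. Under ETH, some fixed databases require degree $\Omega(r)$ (Theorem 4.1).

Our main reduction uses an idea of Deza, Levin, Meesum, and Onn [DLMO18], who proved that recognizing degree sequences of 3-uniform hypergraphs is NP-complete. A cheapest set of distinct objects contains every object below some cost threshold, so all remaining choice lies exactly at the threshold. Their objects are triples, and there may be cubically many below the threshold. To reach the exponent $\sqrt k$, we encode a hard problem with pairs. We also show how the unweighted Hamming distance can enforce both the costs and prescribed frequencies of values.

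**Structure.** Section 2 fixes notation. Section 3 gives the algorithm and the lower bounds for distinct answers. Section 4 treats duplicates, and Section 5 lists open questions.

## 2. Preliminaries

*Basics.* A conjunctive query has the form $Q(X):=\exists Y\bigwedge_i A_i$ with relational atoms $A_i$. It is *quantifier-free* if $Y=\emptyset$. A *solution* is a mapping on $X\cup Y$ that satisfies all atoms in the database, and an *answer* is the restriction of a solution to $X$. We write $\alpha\cong\beta$ if two mappings agree on their common variables, and $[c]$ for $\{1,\dots,c\}$.

A *family* is a multiset of $k$ mappings on the same variables. Its diversity is a sum over the variables: each variable contributes the number of pairs of members that differ on it. For a variable $v$ with values in $\{0,1\}$, let $\#_v$ be the number of members with $v=1$. Then $v$ contributes $\#_v(k-\#_v)$.

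*Acyclicity.* A *join tree* is a rooted tree whose nodes are the atoms of the query, such that the nodes containing any given variable are connected. A query is *acyclic* if it has a join tree. Such a tree can be found in polynomial time. For a node $t$, let $t(I)$ be the set of mappings on its variables $\mathit{var}(t)$ that satisfy the atom, so that $|t(I)|\le r$. For a subtree $S$, let $S(I)$ be the set of solutions of the atoms in $S$.

*Complexity.* By the sparsification lemma [IPZ01], ETH implies that, for some $\varepsilon_0>0$, 3-SAT with $m$ clauses cannot be solved in time $O(2^{\varepsilon_0m})$. We use ETH only in this form.

## 3. Diversity without Duplicates

### 3.1. Subexponential Algorithm

Like the algorithms of [Yan81, MPS25], ours traverses a join tree bottom-up. In [MPS25], distinctness is tracked by one bit for each pair of partial answers. We record only the sizes of the groups of equal partial answers, together with the ways in which each group can be continued.

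A *stage* at a node $t$ is a subtree $S$ consisting of $t$ and the complete subtrees of some of its children. Let $X_S$ be the set of free variables in $S$, and let $A_S=\{\gamma|_{X_S}:\gamma\in S(I)\}$ be the set of *partial answers*. The *type* of $\alpha\in A_S$ is
$$\mathit{tp}(\alpha)=\{\gamma|_{\mathit{var}(t)}:\gamma\in S(I),\ \gamma|_{X_S}=\alpha\}.$$
Types are non-empty subsets of $t(I)$, and they are singletons if $Q$ is quantifier-free. So there are at most $\rho$ possible types at each node, where
$$\rho=r\ \text{ for quantifier-free queries},\qquad \rho=2^r\ \text{ otherwise}.$$

The *profile* of a family of partial answers is the multiset that contains one *part* $(\mathit{tp}(\alpha),m)$ for each distinct member $\alpha$. Here $m$ is the multiplicity of $\alpha$, called the *size* of the part. Thus a profile is an integer partition of $k$ whose parts are colored by types.

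Now let $S$ be a stage at $t$, let $S'$ be the complete subtree of a further child $t'$, and let $\hat S=S\cup S'$. For types $\sigma$ at $t$ and $\sigma'$ at $t'$, put
$$\sigma\ltimes\sigma'=\{a\in\sigma: a\cong a'\text{ for some }a'\in\sigma'\}.$$
A triple $(\pi,\pi',\hat\pi)$ of profiles is *compatible* if there is a matrix of non-negative integers with the following properties.

1. Its rows correspond to the parts of $\pi$ and its columns to the parts of $\pi'$. Each row and column sums to the size of its part.
2. If a row of type $\sigma$ and a column of type $\sigma'$ meet in an entry $m>0$, then $\sigma\ltimes\sigma'\neq\emptyset$.
3. The pairs $(\sigma\ltimes\sigma',m)$ of all positive entries form the multiset $\hat\pi$.

For example, take $k=4$ and ignore types. Groups of sizes $(2,2)$ and $(2,2)$ combine into four distinct answers through the all-ones matrix. Groups of sizes $(3,1)$ and $(2,2)$ do not.

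The variables in $X_S\cap X_{S'}$ occur in $t'$, so the type of $\beta\in A_{S'}$ determines their values under $\beta$. Their contribution to the diversity of a family in $A_{S'}$ therefore depends only on its profile $\pi'$. We denote this contribution by $\mathit{ov}(\pi')$.

**Algorithm 3.1.** Given $Q$, $I$, $k$, $d$, and a join tree $T$, compute tables $D_S$ indexed by profiles.

- **Initialization:** For each stage $S=\{t\}$, list all families in $A_S$. Store the diversity of each family under its profile.
- **Bottom-Up Traversal:** Add completed child subtrees one at a time. For $\hat S=S\cup S'$, set
$$D_{\hat S}(\hat\pi)=\max\{D_S(\pi)+D_{S'}(\pi')-\mathit{ov}(\pi'):(\pi,\pi',\hat\pi)\text{ is compatible}\}.$$
Only defined entries are used. An empty maximum leaves the entry undefined.
- **Finalization:** Accept if $D_T(\pi)\ge d$ for some $\pi$ whose parts all have size 1.

**Theorem 3.2.** *Algorithm 3.1 solves Diverse$_{\sf sum}$-ACQ in time $O^*(2^{O(\sqrt{\rho k})})$, with absolute hidden constants. In particular, the time is $O^*(2^{O(\sqrt{rk})})$ for quantifier-free ACQs, and $O^*(2^{O(\sqrt k)})$ for all ACQs over any fixed database.*

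The first two lemmas below give correctness, and the next two give the running time.

**Lemma 3.3.** *The map $(\alpha,\beta)\mapsto\alpha\cup\beta$ is a bijection from the pairs in $A_S\times A_{S'}$ with $\mathit{tp}(\alpha)\ltimes\mathit{tp}(\beta)\ne\emptyset$ onto $A_{\hat S}$. Moreover, $\mathit{tp}(\alpha\cup\beta)=\mathit{tp}(\alpha)\ltimes\mathit{tp}(\beta)$.*

*Proof.* Every variable shared by $S$ and $S'$ occurs in both $t$ and $t'$. Hence $\hat S(I)$ consists of the unions of $\gamma\in S(I)$ and $\gamma'\in S'(I)$ with $\gamma|_{\mathit{var}(t)}\cong\gamma'|_{\mathit{var}(t')}$. Consequently, for $a\in t(I)$, some solution of $\hat S$ restricts to $\alpha$, $\beta$, and $a$ if and only if $a\in\mathit{tp}(\alpha)\ltimes\mathit{tp}(\beta)$. Both claims follow, the inverse map being restriction to $X_S$ and $X_{S'}$. ∎

**Lemma 3.4.** *The entry $D_S(\pi)$ is defined exactly if some family in $A_S$ has profile $\pi$. In that case it equals the largest diversity of such a family.*

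*Proof.* For $S=\{t\}$, distinct partial answers have disjoint types. A family is thus determined by its profile, and the initialization is correct.

Assume the claim for $S$ and $S'$. A family $\hat\Gamma$ in $A_{\hat S}$ restricts to families $\Gamma$ in $A_S$ and $\Gamma'$ in $A_{S'}$. Let $\hat\pi,\pi,\pi'$ be their respective profiles. Form the matrix whose $(\alpha,\beta)$ entry counts the members of $\hat\Gamma$ that restrict to $\alpha$ and $\beta$. By Lemma 3.3, it witnesses that $(\pi,\pi',\hat\pi)$ is compatible. Summing over the variables gives
$$\delta_{\sf sum}(\hat\Gamma)=\delta_{\sf sum}(\Gamma)+\delta_{\sf sum}(\Gamma')-\mathit{ov}(\pi').\tag{1}$$
So $D_{\hat S}(\hat\pi)$ is defined and is at least $\delta_{\sf sum}(\hat\Gamma)$.

Conversely, take a triple that attains the maximum, a witnessing matrix, and optimal families $\Gamma,\Gamma'$ for $\pi,\pi'$. Assign the distinct members of $\Gamma$ to the rows and those of $\Gamma'$ to the columns, respecting types and sizes. For each positive entry, take that many copies of the corresponding union $\alpha\cup\beta$. By Lemma 3.3, this yields a family in $A_{\hat S}$ with profile $\hat\pi$. It restricts to $\Gamma$ and $\Gamma'$, so by (1) its diversity is $D_{\hat S}(\hat\pi)$. ∎

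Let $P$ be the number of partitions of integers up to $k$ whose parts are colored with $\rho$ colors. The classical estimate for the partition function (see [Apo76, Chapter 14]) carries over.

**Lemma 3.5.** $P\le\exp(3\sqrt{\rho k})$.

*Proof.* For $0<x<1$ we have $Px^k\le\prod_{i\ge1}(1-x^i)^{-\rho}$. Put $u=x/(1-x)$. Since $1-x^m\ge mx^{m-1}(1-x)$,
$$\sum_{i\ge1}\ln\frac1{1-x^i}=\sum_{m\ge1}\frac{x^m}{m(1-x^m)}\le u\sum_{m\ge1}\frac1{m^2}\le2u.$$
Also $\ln(1/x)=\ln(1+1/u)\le1/u$. Hence $\ln P\le k/u+2\rho u$. Choose $x$ such that $u=\sqrt{k/\rho}$. ∎

There can be many more matrices than profiles, so we must avoid enumerating them.

**Lemma 3.6.** *All compatible triples, each with a witnessing matrix, can be listed in time $O^*(P^{O(1)})$.*

*Proof.* We build a matrix row by row, one positive entry at a time, with total sum at most $k$. A *configuration* consists of the type $\sigma$ and the present sum $m$ of the current row, together with four colored partitions:

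- $\pi$ lists the types and sums of the finished rows;
- $\kappa_0$ lists the types and present sums of the non-zero columns not yet used in the current row;
- $\kappa_1$ does the same for the columns already used in the current row;
- $\hat\pi$ lists the types and values of the entries placed so far.

Initially, all four partitions are empty, $m=0$, and $\sigma$ is arbitrary. There are two moves.

*Placing an entry $j\ge1$.* Remove a part $(\sigma',m')$ from $\kappa_0$, or take a new column of any type $\sigma'$ with $m'=0$. Require $\sigma\ltimes\sigma'\ne\emptyset$. Add $(\sigma',m'+j)$ to $\kappa_1$, add $(\sigma\ltimes\sigma',j)$ to $\hat\pi$, and increase $m$ by $j$.

*Finishing a row with $m>0$.* Add $(\sigma,m)$ to $\pi$, move all parts of $\kappa_1$ to $\kappa_0$, and open an empty row of any type.

Every witnessing matrix can be built by these moves. Conversely, every sequence of moves builds a matrix, because no column is used twice in one row. So a triple $(\pi,\pi',\hat\pi)$ of profiles is compatible exactly if a configuration with these $\pi$ and $\hat\pi$, with $m=0$, and with $\kappa_0=\pi'$ is reachable. There are at most $\rho(k+1)P^4$ configurations, and $\rho,k\le P$. A graph search therefore takes the stated time. ∎

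*Proof of Theorem 3.2.* The set $A_T$ is the set of answers. A family has no duplicates exactly if all parts of its profile have size 1, so Lemma 3.4 gives correctness. Each table has at most $P$ entries, and there is one merge per edge of $T$. Lemmas 3.5 and 3.6 give the running time. ∎

The proof of Lemma 3.4 is constructive, so optimal answers can be computed within the same bound. The bound $O^*(2^{O(\sqrt k)})$ also holds over a fixed database for conjunctive queries with negation of bounded treewidth. To see this, replace each bag of a tree decomposition by an atom whose relation lists the assignments satisfying the literals inside the bag. The result is an equivalent ACQ with bounded $r$.

### 3.2. NP-Hardness and Optimality

Let $I_+$ be the database with the single relation
$$\mathit{Add}=\{(0,0,0),(1,0,1),(1,1,0)\},$$
which expresses $x=y+z$ for $x,y,z\in\{0,1\}$.

**Theorem 3.7.** *Over $I_+$, the problem Diverse$_{\sf sum}$-ACQ is NP-complete. Under ETH, it cannot be solved in time $O^*(2^{o(\sqrt k)})$. Both statements hold for quantifier-free ACQs of treewidth at most two.*

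**Theorem 3.8.** *Assume ETH, and let $\alpha\in[0,1]$ be rational. There is a class of quantifier-free instances with $r=\Theta(k^\alpha)$ on which Diverse$_{\sf sum}$-ACQ cannot be solved in time $O^*(2^{o(\sqrt{rk})})$.*

Both theorems come from one reduction, which starts from a variant of 1-in-3-SAT. The *literals* of an unknown $\xi\in\{0,1\}$ are $\xi$ and $\bar\xi=1-\xi$. A *regular system* is a list of equations such that

- each equation $C$ requires a sum of two or three literals to equal some $b_C\in\{1,2\}$, and
- each of the two literals of every unknown occurs exactly twice.

A regular system with $n$ unknowns has $4n$ *occurrences* of literals and at most $2n$ equations.

**Lemma 3.9.** *Solvability of regular systems is NP-hard. Under ETH, there is an $\varepsilon_1>0$ such that it cannot be decided in time $O(2^{\varepsilon_1n})$.*

*Proof.* Take a 3-CNF formula with $m$ clauses. As in the textbook reduction to 1-in-3-SAT, replace each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by
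$$\bar\lambda_1+\eta_1+\eta_2=1,\qquad\eta_2+\lambda_2+\eta_3=1,\qquad\eta_3+\eta_4+\bar\lambda_3=1$$
with fresh $\eta_1,\dots,\eta_4$. These equations can be solved for the $\eta_i$ exactly if the clause is true.

Next, give each of the $9m$ occurrences its own unknown. Tie the copies $\xi_1,\dots,\xi_p$ of each former unknown together by the equations $\xi_i+\bar\xi_{i+1}=1$, with indices modulo $p$. Finally, for each three-term equation, add the equivalent equation stating that the three complementary literals sum to 2.

Each literal now occurs once in a two-term equation and once in a three-term equation. The system is regular, has $9m$ unknowns, and is solvable exactly if the formula is satisfiable. ∎

The next lemma turns conditions on a family into a diversity threshold. Let $Q_0(X_0)$ be a quantifier-free ACQ over $I$, and let $k\ge1$. Call a family of $k$ answers *admissible* if its members are distinct. When duplicates are allowed, call every family of $k$ answers admissible.

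Let $V\subseteq X_0$ be a set of *marked* variables with values in $\{0,1\}$. We require each $v\in V$ to be *copyable*: it occurs exactly once in some atom, at a position that is determined by the other positions of the relation. Repeating this atom with a fresh variable in place of $v$ creates a copy of $v$. This preserves acyclicity, and the old and new answers are in bijection.

Suppose that every $v\in V$ has

- an integer *length* $\ell_v\ge1$,
- an integer *cost* $w_v\ge0$, and
- a *target* $t_v\in\frac12\mathbb Z$ with $0\le t_v<k/2$.

For an answer $\gamma$, put $\ell(\gamma)=\sum_v\ell_v\gamma(v)$ and $w(\gamma)=\sum_vw_v\gamma(v)$. Let $w(\Gamma)$ be the total cost of a family $\Gamma$. Given integers $L,W\ge0$, call an admissible family $\Gamma$ *perfect* if

- **(P1)** every member has length $L$,
- **(P2)** $w(\Gamma)=W$, and
- **(P3)** $|\#_v-t_v|\le\frac12$ for all $v\in V$.

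**Lemma 3.10.** *Suppose that every answer has length at most $L$, and that every admissible family with (P1) has cost at least $W$. By adding copies of marked variables, one can construct a query $Q$ and a threshold $d$ such that $Q$ has an admissible family of diversity at least $d$ if and only if $Q_0$ has a perfect family. The time needed is polynomial in $|Q_0|$, $k$, $L$, $W$, and the largest length and cost.*

*Proof.* Put $E=|X_0|k^2$, $\mu=2E+1$, and $\Lambda=\mu(k+W+\max_vw_v)$. For $v\in V$, define
$$M_v=\left\lfloor\frac{\Lambda\ell_v-\mu w_v}{k-2t_v}\right\rfloor.$$
The denominator is an integer in $[k]$ and the numerator is at least $\mu k$. Hence $M_v\ge\mu$, and
$$M_v(k-2t_v)=\Lambda\ell_v-\mu w_v-\zeta_v\quad\text{with }0\le\zeta_v<k.$$

Obtain $Q$ by adding $M_v-1$ copies of each $v\in V$, and identify its answers with those of $Q_0$. The variable $v$ and its copies contribute
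$$M_v\,\#_v(k-\#_v)=(\Lambda\ell_v-\mu w_v-\zeta_v)\,\#_v+M_vt_v^2-M_v(\#_v-t_v)^2.$$
Let $\theta_v=0$ if $t_v$ is an integer, and $\theta_v=\frac14$ otherwise. Summing over all variables yields
$$\delta_{\sf sum}(\Gamma)=Z-\mathit{pen}(\Gamma)+\mathit{err}(\Gamma).$$
Here $Z=\Lambda kL-\mu W+\sum_vM_v(t_v^2-\theta_v)$ is an integer independent of $\Gamma$, and
$$\mathit{pen}(\Gamma)=\Lambda\sum_{\gamma\in\Gamma}\bigl(L-\ell(\gamma)\bigr)+\mu\bigl(w(\Gamma)-W\bigr)+\sum_{v\in V}M_v\bigl((\#_v-t_v)^2-\theta_v\bigr).$$
The term $\mathit{err}(\Gamma)$ is the contribution of $X_0\setminus V$ minus $\sum_v\zeta_v\#_v$. Thus $|\mathit{err}(\Gamma)|\le E$.

Each number $(\#_v-t_v)^2-\theta_v$ is a non-negative integer, and it vanishes exactly if (P3) holds for $v$. So a perfect family has penalty 0. If (P1) fails, the penalty is at least $\Lambda-\mu W\ge\mu$. If an admissible family satisfies (P1) but violates (P2) or (P3), then all terms of the penalty are non-negative and one of them is at least $\mu$.

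Perfect families therefore have diversity at least $Z-E$. All other admissible families have diversity at most $Z-\mu+E=Z-E-1$. Set $d=Z-E$. ∎

For the reduction itself, let $I_c$ be the database with the relations
$$\mathit{Add}_c=[c]\times\mathit{Add},\qquad\mathit{In}_j=\bigl([c]\times\{0\}\bigr)\cup\{(j,1)\}\quad(j\in[c]).$$
It has $r=3c$. The atom $\mathit{In}_j(s,x)$ says that $x=1$ implies $s=j$.

**Lemma 3.11.** *Given a regular system with $n$ unknowns and an integer $c\in[n]$, one can construct in polynomial time an equivalent quantifier-free instance of Diverse$_{\sf sum}$-ACQ over $I_c$ with $k=\Theta(n^2/c)$. For $c=1$, the database $I_+$ can be used instead.*

*Proof.* Split the unknowns into $c$ *classes*, each of size $\lfloor n/c\rfloor$ or $h=\lceil n/c\rceil$. An occurrence belongs to the class of its unknown.

*The query.* One variable $s$ appears in all atoms. We write $\langle x=y+z\rangle$ for $\mathit{Add}_c(s,x,y,z)$. A *module* with top variable $a$ consists of the following *blocks*.

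- For each unknown $\xi$, of class $j$ say, the block is
$$\langle a=o_\xi+x_\xi\rangle\wedge\langle x_\xi=y_\xi^0+y_\xi^1\rangle\wedge\langle x_\xi=z_\xi^0+z_\xi^1\rangle\wedge\mathit{In}_j(s,x_\xi).$$
- For each equation $C$, the block starts with $\langle a=o_C+x_C\rangle$. If $C$ has two occurrences $e,f$, we add $\langle x_C=q_e+q_f\rangle$. If it has three occurrences $e,f,g$, we add $\langle x_C=q_e+x'_C\rangle\wedge\langle x'_C=q_f+q_g\rangle$. For each occurrence $e$ in $C$, of class $j$ say, we also add $\mathit{In}_j(s,q_e)$.

The query $Q_0$ consists of $\langle u=a_1+u'\rangle\wedge\langle u'=a_2+a_3\rangle$ and three modules with top variables $a_1,a_2,a_3$. The modules share only $s$. Having three of them will keep all targets below $k/2$.

In the order given, each atom after the first shares with the earlier atoms only $s$ and one other variable. These two variables occur together in an earlier atom, which we take as its parent. Hence $Q_0$ is acyclic.

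*The answers.* If $u=0$, all variables except $s$ are 0, and we call the answer *void*. Otherwise exactly one $a_i$ equals 1, and the other two modules are zero. Each block of the active module is either *idle*, meaning that its $o$-variable is 1, or selects one *item*.

The items of an equation block are its variables $q_e$. The items of the block of $\xi$ are the four pairs $(y_\xi^i,z_\xi^{i'})$. We assign the two pairs with $i=i'$ to the two occurrences of the literal $\xi$, and the other two pairs to the two occurrences of $\bar\xi$. Let $p_e$ be the pair assigned to occurrence $e$. Both $p_e$ and $q_e$ belong to the class of $e$.

The non-void answers thus correspond exactly to the choices of a module, a class $j$ (the value of $s$), and a set of items of class $j$ with at most one item per block.

*Lengths.* Mark all $o$-, $y$-, $z$-, and $q$-variables. They are copyable. Give length 2 to every $o_\xi$ and length 1 to all other marked variables. Let $L$ be $2n$ plus the number of equations. Non-void answers have length $L$, and void answers have length 0.

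*Costs.* Number the unknowns within each class consecutively from 0, and let $\nu(\xi)$ be the number of $\xi$. If $p_e=(y_\xi^i,z_\xi^{i'})$, define
$$\mathit{rank}(e)=4\nu(\xi)+2i+i'+1\in[4h].$$
Distinct occurrences of one class have distinct ranks. With $B=12h+1$, assign the costs

| variable | $y_\xi^i$ | $z_\xi^{i'}$ | $q_e$ | $o_\xi,\ o_C$ |
|---|---|---|---|---|
| cost | $B+4\nu(\xi)+2i+1$ | $i'$ | $B-\mathit{rank}(e)$ | $0$ |

Then $p_e$ costs $B+\mathit{rank}(e)$ and $q_e$ costs $B-\mathit{rank}(e)$. Call a non-void answer *light*, *tight*, or *heavy* if its cost is less than, equal to, or greater than $2B$, respectively.

An answer with at most one item is light, since $B+4h<2B$. An answer with at least three items is heavy, since $3(B-4h)>2B$. Two $p$-items are heavy and two $q$-items are light. The set $\{p_e,q_f\}$ costs $2B+\mathit{rank}(e)-\mathit{rank}(f)$, where $e$ and $f$ have the same class. Hence **the tight answers of a module are exactly the sets $\{p_e,q_e\}$, one for each occurrence $e$.**

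For a class with $h'$ unknowns, a module has at most $(8h'+1)^2$ light answers. It has at least $\binom{4h'}2$, namely the sets $\{p_e,q_f\}$ with $\mathit{rank}(e)<\mathit{rank}(f)$. So each module has $K=\Theta(n^2/c)$ light answers, and they can be listed in polynomial time. Put
$$k=3(K+2n),\qquad W=6n\cdot2B+\sum_{\gamma\text{ light}}w(\gamma),$$
where the sum ranges over all three modules. Since $c\le n$, we have $k=\Theta(n^2/c)$.

For every set $\Gamma$ of $k$ distinct non-void answers,
$$w(\Gamma)-2Bk=\sum_{\gamma\in\Gamma}(w(\gamma)-2B)\ \ge\sum_{\gamma\text{ light}}(w(\gamma)-2B)=W-2Bk.\tag{2}$$
Equality holds exactly if $\Gamma$ contains every light answer and no heavy one. This is the step that uses distinctness.

*Targets.* Let $t_v$ be the number of light answers with $v=1$, plus the following surplus.

| variable | $y_\xi^i,\ z_\xi^{i'}$ | $q_e$ | $o_\xi$ | $o_C$ |
|---|---|---|---|---|
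| surplus | $1$ | $1/2$ | $2n-2$ | $2n-b_C$ |

A marked variable can be 1 only if its module is active, so $0\le t_v\le K+2n<k/2$. Together with (2), this verifies the hypotheses of Lemma 3.10. All numbers are polynomial in $n$. It remains to show that the system is solvable if and only if a perfect family exists.

*From a solution to a perfect family.* A solution makes exactly $2n$ occurrences true. Take all light answers and, in each module, the tight answers of the true occurrences. These are $k$ distinct answers satisfying (P1) and (P2).

Consider the $2n$ tight answers chosen in one module. Exactly two of them use the block of $\xi$, and they set each of $y_\xi^0,y_\xi^1,z_\xi^0,z_\xi^1$ to 1 once. Exactly $b_C$ of them use the block of $C$. Each $q_e$ is used at most once. Hence (P3) holds.

*From a perfect family to a solution.* By (P1), (P2), and (2), a perfect family consists of all light answers and some tight ones. Let $U$ be the set of occurrences whose tight answer in the first module belongs to the family.

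By (P3), the items $p_e$ with $e\in U$ use each of $y_\xi^0,y_\xi^1,z_\xi^0,z_\xi^1$ exactly once. So, of the four occurrences of this unknown, $U$ contains precisely the two of $\xi$ or precisely the two of $\bar\xi$. Thus $U$ is the set of true occurrences of an assignment, and $|U|=2n$.

The block of $C$ is idle in exactly $2n-|U\cap C|$ of these tight answers. By (P3) for $o_C$, we get $|U\cap C|=b_C$. The assignment therefore solves the system.

Finally, for $c=1$ the variable $s$ is constant and the $\mathit{In}$-atoms impose no restriction. Deleting them and $s$ gives an instance over $I_+$. ∎

*Proof of Theorems 3.7 and 3.8.* For membership in NP, guess $k$ solutions and check their restrictions to the free variables.

For $c=1$, Lemma 3.11 produces instances over $I_+$ with $k=O(n^2)$. The queries are acyclic with ternary atoms, so they have treewidth at most two. Lemma 3.9 now gives Theorem 3.7.

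For Theorem 3.8, take $c=\lceil n^{2\alpha/(1+\alpha)}\rceil$. Then $k=\Theta(n^{2/(1+\alpha)})$, $r=3c=\Theta(k^\alpha)$, and $\sqrt{rk}=\Theta(n)$. An algorithm with the stated running time would solve regular systems in time $2^{o(n)}$, contradicting Lemma 3.9. ∎

### 3.3. Relations with Two Tuples

Unless P = NP, three tuples are the least for which Theorem 3.7 can hold.

**Theorem 3.12.** *For $r\le2$, the problem Diverse$_{\sf sum}$-ACQ is in P, even if the database is part of the input.*

*Proof.* Using semijoins [Yan81], delete from each $t(I)$ the mappings that extend to no solution. Reject if there is no solution. Every variable takes at most two values. Call it *flexible* if it takes two.

An atom with a flexible variable has exactly two remaining mappings, and these differ on all its flexible variables. Connect two flexible variables if they share an atom. Each connected component then has exactly two possible assignments, and they differ everywhere. Every atom meets at most one component, so the components can be assigned independently.

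If $m$ components contain a free variable, the answers correspond to the vectors in $\{0,1\}^m$. Reject if $k>2^m$. Otherwise choose $\lfloor k/2\rfloor$ pairs of complementary vectors, and one further vector if $k$ is odd. Every flexible free variable then contributes $\lfloor k^2/4\rfloor$, the largest possible amount. This family is optimal, and we compare its diversity with $d$. ∎

## 4. Diversity with Duplicates

If duplicates are allowed, the tables in [MPS25, Theorem 3.10] have at most $\binom{r+k-1}{k}$ rows. Over a fixed database, this gives a polynomial running time of degree $O(r)$. We show that the degree has to grow linearly.

For more general objectives on multisets of solutions, W[1]-hardness with respect to treewidth was shown in [GHKO19]. Here the objective is just $\delta_{\sf sum}$. We combine Lemma 3.10 with the familiar packing of many equations into the digits of a few, used for integer programming in [FPRS18].

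**Theorem 4.1.** *Assume ETH. There is an $\varepsilon>0$ such that the following holds for every sufficiently large $r$. Over some fixed database with at most $r$ tuples per relation, Diverse$_{\sf sum}$-ACQ with duplicates allowed cannot be solved in time $O(N^{\varepsilon r})$, where $N$ is the input size. This holds even for quantifier-free ACQs.*

*Proof.* Let $r\ge15$ and $c=\lfloor r/2\rfloor-2$, so that $c\ge r/3$. Take a regular system with $n\ge2$ unknowns. Split its equations into $c$ groups of at most $h=\lceil2n/c\rceil$ equations each. Number the equations of each group consecutively from 0. Let $b_{j,i}$ be the right-hand side of equation $i$ in group $j$, and put $B_j=\sum_i4^ib_{j,i}<4^h$.

*Positions.* Put $k=n4^h$. Divide the positions $1,\dots,2k$ into $n$ *runs* of $2\cdot4^h$ consecutive positions, one run per unknown. Label the run of $\xi$ alternately with $\xi$ and $\bar\xi$.

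Each occurrence of a literal in equation $i$ of group $j$ claims $4^i$ unclaimed positions with that label and gives them color $j$. There are enough positions, since every literal occurs twice and $2\cdot4^{h-1}\le4^h$. Unclaimed positions have color 0.

Call a set of positions *good* if it contains exactly one of any two consecutive positions of a run, and exactly $B_j$ positions of each color $j\in[c]$. The first condition says that the set consists of the $k$ positions labeled by the true literals of an assignment. The left-hand side of every equation lies in $\{0,1,2,3\}$. By uniqueness of base-4 representations, the second condition then says that all equations hold. So a good set exists exactly if the system is solvable.

*The query.* We construct a query $Q_0$ with one answer per position. It has a variable $s$ with values in $\{0,\dots,c\}$, and all its other variables are Boolean. For $1\le i<2k$, one atom on $(s,u_{i-1},u_i,u_{i+1},e_i,e_{i+1},g_i)$ states that
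$$u_i=u_{i-1}+e_i,\qquad u_{i+1}=u_i+e_{i+1},\qquad g_i=e_i+e_{i+1}.$$
It also states, for $p\in\{i,i+1\}$, that $e_p=1$ forces $s$ to be the color of $p$. Its relation depends only on the two colors and has $2c+4\le r$ tuples. Unary atoms enforce $u_0=0$ and $u_{2k}=1$. For each $j\in[c]$, an atom on $(s,f_j)$ with $c+1$ tuples states that $f_j=1$ exactly if $s=j$.

The database containing all these relations depends only on $c$. The atoms of arity seven form a path in a join tree, and the other atoms can be attached as leaves. In each answer exactly one $e_p$ equals 1, and $p$ determines the answer.

*Forcing a good set.* Mark the following variables, all of which are copyable:

- every $e_p$, with target $\frac12$;
- every $g_i$ for which $i$ and $i+1$ lie in the same run, with target 1;
- every $f_j$, with target $B_j$.

All targets are below $k/2$. Give length 1 to the marked $g$- and $f$-variables. At most three of them equal 1 in the answer of position $p$, so we can choose a positive length for $e_p$ that gives this answer length $L=4$. Set all costs and $W$ to 0. The perfect families are now exactly the good sets.

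Lemma 3.10, with duplicates allowed, yields an equivalent instance in time $O(k^a)$, where the exponent $a$ does not depend on $r$. We have $k\le4n\cdot2^{12n/r}$. An $O(N^{\varepsilon r})$ algorithm would therefore solve regular systems in time
$$O\bigl(k^{a(1+\varepsilon r)}\bigr)\le n^{O(1)}\cdot2^{12a(1/r+\varepsilon)n}.$$
For $\varepsilon=\varepsilon_1/(48a)$ and $r\ge1/\varepsilon$, this contradicts Lemma 3.9. ∎

## 5. Conclusion and Future Work

For ACQs over a fixed database and the sum of Hamming distances, forbidding duplicates can turn a polynomial problem into an NP-complete one. The factor $2^{O(k^2)}$ of [MPS25] can be lowered to $2^{O(\sqrt k)}$ and, under ETH, no further. The square root arises in the algorithm from the number of integer partitions of $k$. It arises in the reduction from the $\Theta(n^2)$ light pairs that must be selected before $\Theta(n)$ tight pairs can encode a formula.

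Three questions remain open. First, for queries with existential variables our exponent is $\sqrt{2^rk}$, while the lower bound is $\sqrt{rk}$. The true dependence on $r$ is unknown in this case. Second, we have not optimized the constant in the exponent. Third, Theorems 3.7 and 3.12 identify the smallest relation size at which hardness occurs, but they do not classify the fixed databases for which the problem is tractable.
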